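# The Cost of Closing the Amortisation Gap: Depth Linear in the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer sparse autoencoder (SAE) cannot infer sparse codes exactly, and deeper encoders are the usual remedy. We determine how large they must be. Suppose a generic dictionary embeds $N$ features, $K$ of them active at a time, in $M$ dimensions. We prove that an encoder with $P$ paths into each output recovers a random code, even up to scale, with probability at most
$$P\left(\frac{M+\frac12\log_2P}{N}\right)^{K-1}.$$
The bound allows arbitrary real weights and arbitrary rules for switching units on and off, so it covers ReLU, JumpReLU, TopK and unrolled encoders of any depth. We also give matching constructions. For a Gaussian dictionary with $M\ge CK^{1+\varepsilon}\log N$ and $N\ge M^{1+\varepsilon}$, the least width at which $L$ hidden ReLU layers attain zero cosine loss on 99% of codes is $N^{\Theta(K/L)}$, for all $2\le L\le K$. At polynomial width, $\Theta(K)$ layers are necessary and sufficient.

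## 1 Introduction

Sparse autoencoders replace an optimisation for each input by a single forward pass. The accuracy lost in this exchange is the *amortisation gap*. O'Neill, Gumran and Klindt (2025) proved that the gap is non-zero for a linear map followed by a ReLU, even when compressed sensing guarantees that the code can be recovered. They then trained multilayer perceptron (MLP) encoders on known codes with a cosine loss, and found that extra compute narrows the gap. They also observed that multilayer and unrolled encoders escape their rank argument.

This leaves a question between their theorem and their experiments: **how much depth and width does an encoder need before that loss can reach zero?**

We answer it up to constants in the exponent. A polynomially wide encoder with $o(K)$ layers is inexact on almost every code, whereas $O(K)$ layers suffice. Between these extremes, depth divides the logarithm of the required width.

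Finding the active features is the easy part, and takes $O(\log K)$ layers of width $O(N)$. The cost lies in cancelling the interference between features already known to be active. An encoder can adapt to a support only by switching paths on and off, so its read-out vectors lie in a vector space of small dimension over the rationals. Our main technical result shows that such a space is hardly better at cancelling interference than a fixed list of vectors.

## 2 Background and Related Work

### 2.1 Sparse Codes and Dictionaries

Throughout, $2\le K\le M<N$, and $\log$ has base 2. The dictionary $D\in\mathbb R^{M\times N}$ has columns $d_j$, and the encoder observes $x=Ds$. The support $S$ of the code $s$ is a uniformly random $K$-subset of $[N]$. Given $S$, the amplitudes $s_S$ have any density on $\mathbb R^S$, signed or non-negative.

We call $D$ **generic** if its entries are algebraically independent over $\mathbb Q$, possibly after rescaling its columns. A random matrix with a density is almost surely generic, and stays so after its columns are normalised.

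The **cosine loss** of an encoder $f$ is $1-\cos(f(Ds),s)$. It is zero exactly when $f(Ds)$ is a positive multiple of $s$.

### 2.2 Sparse Encoding Schemes

A **gated encoder** is a finite sequence of units
$$z_v=g_v(x)\Big(w_v\cdot x+\sum_{u<v}w_{vu}z_u+b_v\Big),\qquad g_v(x)\in\{0,1\},$$
of which $N$ are the outputs $f_1,\dots,f_N$. Weights and biases are real, and the gates $g_v$ are arbitrary measurable functions. This includes networks of ReLU, JumpReLU and TopK units, unrolled soft thresholding, and unrolled matching pursuit.

A **path** into an output is a sequence $v_1<\dots<v_\ell$ ending at that output, with $w_{v_1}\ne0$ and every $w_{v_{t+1}v_t}\ne0$. We write $P\ge1$ for an upper bound on the number of paths into each output. An SAE has $P=1$. An MLP with $L$ hidden layers of width at most $W$ has $P=W^L$, or $P=(W+1)^L$ if skip connections are allowed.

### 2.3 Limits of Amortised Inference

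Earlier impossibility results for general weights concern shallow encoders. Besides the theorem of O'Neill et al., Garg, Kleinberg and Peng (2026) show that uniformly accurate linear read-out needs dimension nearly quadratic in $K$. Bamberger, Heckel and Krahmer (2023) show that one hidden ReLU layer with a linear output cannot recover all signed sparse vectors. They also show that two hidden layers can do so approximately, leaving the width open. Barin-Pacela et al. (2026) find empirically that the gap persists across SAE architectures and scales.

Unrolled encoders (Gregor and LeCun, 2010) converge geometrically in depth (Chen et al., 2018), and Liu et al. (2019) give a corresponding lower bound within a restricted unrolled family. With unlimited width, two hidden layers simulate any ReLU network (Brunck et al., 2026). A general answer must therefore involve depth and width together.

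### 2.4 Rational Dimension as a Complexity Measure

The idea of bounding a circuit through the $\mathbb Q$-dimension of products of its weights is due to Shoup and Smolensky (1996). The closest work to ours is Krishnan and Mossel (2026). They use rational dimension to prove $W^L=\Omega(2^n)$ for ReLU networks computing a function on $\{0,1\}^n$ whose values are linearly independent over $\mathbb Q$.

We start from the same observation, but sparse inference prescribes no such independent family. On each support, the read-out vector for a feature can be chosen almost freely in a real subspace of dimension $M-K+1$. A single vector can serve $\binom{M-1}{K-1}$ supports. Theorem 3.2 controls all these choices at once.

## 3 Methods

We first state the lower bound and the inequality behind it, and then describe two encoders that match it.

### 3.1 Theory: Provable Suboptimality of Deep Encoders

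**Theorem 3.1 (Deep Amortisation Gap).** *Let $D$ be generic, and let $f$ be a gated encoder with at most $P$ paths into each output. Then*
$$\Pr_s[\text{the cosine loss is zero}]\ \le\ P\left(\frac{M+\frac12\log P}{N}\right)^{K-1}.\tag{1}$$
*The same bound holds for each of the following events:*

- *$f(Ds)=|s|$;*
- *$f(Ds)$ has support $S$ and minimises $\|Ds-Dz\|_2^2+\lambda\|z\|_1$ over $z$, for a fixed $\lambda>0$.*

*In particular, if $M\ge K\log(N/K)$ and one of these three events has probability at least $\frac12$, then*
$$P\ge\tfrac12\,(N/2M)^{K-1}.\tag{2}$$

The complete proof is in Appendix A. Exact inference of one feature needs a non-zero read-out vector orthogonal to the other $K-1$ active columns. All read-out vectors for that feature lie in a $\mathbb Q$-subspace of $\mathbb R^M$ of dimension at most $P$. Such a space can be dense in $\mathbb R^M$, so its real rank tells us nothing. The next theorem replaces the rank argument.

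**Theorem 3.2 (Interference Inequality).** *Let $D$ be generic, and let $E\subset\mathbb R^M$ be a $\mathbb Q$-vector space of finite dimension $T\ge1$. Then*
$$\sum_{j=1}^N\dim_{\mathbb Q}(E\cap d_j^\perp)\ \le\ T\left(M-1+\tfrac12\log T\right).$$

A list of $T$ non-zero vectors can satisfy at most $T(M-1)$ orthogonality relations with the columns. Allowing all their rational combinations adds only the logarithmic term.

The gap also cannot be removed by a limit of ever larger weights.

**Proposition 3.3.** *Let $D$ be generic. Fix the units of a gated encoder and the weights that may be non-zero, with path bound $P$. If the right side of (1) is less than 1, then for every $i$ the infimum of $\mathbb E|f_i(Ds)-s_i|^2$ over all weights, biases and gates is positive.*

### 3.2 Encoders That Close the Gap

Say that $D$ has *restricted isometry constant at most $\delta$* if $\|I-D_R^\top D_R\|_2\le\delta$ for all $|R|\le3K$. The MLPs below have an affine output layer. For non-negative codes, a final ReLU would change nothing.

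**Theorem 3.4 (Adjugate Encoder).** *Let $D$ have restricted isometry constant at most $\delta\in(0,\frac14]$. Fix $a>0$ and $\kappa\ge1$, and put*
$$J=\left\lceil\frac{\log(3\kappa\sqrt K)}{\log(1/(2\delta))}\right\rceil.$$
*For every integer $r\ge1$, there is a ReLU MLP $f$ with at most $J+\lceil(K+1)/r\rceil+3$ hidden layers and width $O(N^{r+3})$ such that*
$$f(Ds)=c_S\,s,\qquad 1\le c_S\le1+1/N,$$
*for every $K$-sparse $s$ whose non-zero magnitudes lie in $[a,\kappa a]$. The factor $c_S$ depends only on the support $S$.*

This encoder finds the support and then applies the adjugate of the active Gram matrix, which avoids division. The second encoder shows that the base $N/M$ in (1) is correct.

**Proposition 3.5 (Covering Encoder).** *Let $D$ be generic and $M\ge2K$. There is a ReLU network with skip connections such that $f(Ds)=s$ for every $K$-sparse $s$, with*
$$P=O(K^2\log N)\left(\frac{N}{M-2K+1}\right)^{K-1}.$$

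Thus, when $M/(K\log N)\to\infty$, the least number of paths for exact inference is $\big((1+o(1))N/M\big)^{K-1}$, up to a factor $O(K^2\log N)$. Both constructions are proved in Appendix B.

## 4 Compute Optimal Depth and Width

Let $D$ have independent $\mathcal N(0,1/M)$ entries, and let the amplitudes be independent standard normals. Write $W_L$ for the least width of a ReLU MLP with at most $L$ hidden layers whose cosine loss is zero with probability at least $0.99$.

**Theorem 4.1 (Depth–Width Law).** *There is an absolute constant $C$ with the following property. Fix $\varepsilon>0$, and let $N$ be sufficiently large, with $M\ge CK\log N$ and $N\ge M^{1+\varepsilon}$. With probability at least $1-1/N$ over $D$,*
$$W_L=N^{\Theta(K/L)}\qquad\text{for all }\ C\log K\le L\le K.$$
*If also $M\ge CK^{1+\varepsilon}\log N$, this holds for all $2\le L\le K$. The implied constants depend only on $\varepsilon$. In both cases, width polynomial in $N$ requires $\Omega(K)$ layers, and width $O(N^4)$ suffices with $O(K)$ layers.*

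The proof is in Appendix C.

The bound (1) has no hidden constants, so it can be evaluated at practical sizes. The GPT-2 experiment of O'Neill et al. uses $M=768$, $N=16{,}896$ and hidden width $8448$, with about $K=32$ active latents. Take a generic dictionary of these dimensions, with codes as in Section 2.1. With one hidden layer, the probability of exact inference is below $10^{-37}$. With ten hidden layers of that width, it is still below 6%.

## 5 Discussion

The amortisation gap extends from one layer to depth proportional to the sparsity, and from worst-case codes to nearly all codes. Since the gates in Theorem 3.1 are arbitrary, no improvement in the rule that selects active latents can remove it.

The theorem also identifies what inference-time optimisation can add. A least-squares refit on the correct support is exact, because it divides by quantities that depend on the support. A fixed number of thresholded gradient steps with fixed step sizes is itself a gated encoder, and obeys (1).

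**Limitations.** Like the original amortisation gap theorem, our results concern exactness. They do not say that the error is large, and Appendix B.1 shows that it can fall geometrically with depth. The model excludes smooth activations and products of real-valued units.

Genericity idealises a random real dictionary, and fails after rounding to finite precision. Some such assumption is necessary. For a suitable binary dictionary with $O(K^2\log N)$ rows and non-negative codes, $s_i$ is the minimum of the measurements containing feature $i$, as in the count-min sketch (Cormode and Muthukrishnan, 2005). This needs at most $M$ paths.

Finally, our polynomial-width encoder leaves a common gain within $1/N$ of one. The lower bound applies equally when the gain must be exactly one. We do not know whether that stricter goal is attainable at polynomial size for a generic dictionary.

## Appendix A: Deep amortisation gap proof

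All dimensions in this appendix are over $\mathbb Q$, and $0\log0=0$.

### A.1 Proof of Theorem 3.2

> **Approach:** Remove the columns one at a time, splitting $E$ into pieces at each removal. Charge each lost orthogonality relation either to a potential of size at most $(M-1)T$ or to the entropy of the split.

The entropy recursion follows the inductive proof of the edge-isoperimetric inequality for the cube (Hart, 1976). Tracking orders of vanishing through a degeneration is in the spirit of Eisenbud and Harris (1986). No result from either paper is needed.

**Step 1: Passing to polynomials.** Rescaling a column does not change $d_j^\perp$, so assume the entries of $D$ are algebraically independent. The coordinates of the elements of $E$ span a finite-dimensional vector space over the field $\mathbb Q(D)$. Choose a basis $\omega_1,\dots,\omega_\nu$ of that space. After dividing the basis by a common denominator, every such coordinate lies in $\bigoplus_l\mathbb Q[D]\,\omega_l$.

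Identify $D_{mj}$ with an indeterminate $X_{mj}$, and put
$$\mathcal P_n=\mathbb Q[X_{mj}:m\le M,\ j\le n]^{\nu}.$$
Then $E$ is a subspace of $\mathcal P_N^M$. For a finite-dimensional subspace $Y\subset\mathcal P_n^M$ and $j\le n$, define
$$Y(j)=\Big\{u\in Y:\sum_mX_{mj}u_m=0\Big\},\qquad Y^{[m]}=\{u\in Y:u_1=\dots=u_m=0\},$$
with $Y^{[0]}=Y$. Under our identification, $E(j)=E\cap d_j^\perp$. Define the potential
$$\Phi(Y)=\sum_{m=1}^{M-1}\big(\dim Y-\dim Y^{[m]}\big),$$
so that $0\le\Phi(Y)\le(M-1)\dim Y$.

It suffices to prove that every $E\subset\mathcal P_n^M$ of dimension $T$ satisfies
$$\sum_{j\le n}\dim E(j)\le\Phi(E)+\tfrac12T\log T.\tag{3}$$
We use induction on $n$. The cases $n=0$ and $T=0$ are trivial.

**Step 2: Removing column $n$.** Choose an integer $\Delta\ge2$ larger than every degree occurring in $E$. Substitute $X_{mn}=\tau^{a_m}$, where $a_m=\Delta^m$. By uniqueness of base-$\Delta$ expansions, this is injective on $E$. We identify $E$ and its subspaces with their images in $\mathcal P_{n-1}[\tau]^M$.

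Let $F_k$ consist of the elements of $E$ divisible by $\tau^k$, and let $\pi_k$ extract the coefficient of $\tau^k$. Put
$$C_k=\pi_k(F_k)\subset\mathcal P_{n-1}^M,\qquad T_k=\dim C_k.$$
The kernel of $\pi_k$ on $F_k$ is $F_{k+1}$. Every subspace $Y\subset E$ therefore satisfies $\dim Y=\sum_k\dim\pi_k(Y\cap F_k)$. In particular, $\sum_kT_k=T$.

The relations defining $E(j)$ for $j<n$, and those defining $E^{[m]}$, pass to coefficients. Hence
$$\dim E(j)\le\sum_k\dim C_k(j)\qquad(j<n),\tag{4}$$
$$\dim C_k^{[m]}\ge\dim F_k^{[m]}-\dim F_{k+1}^{[m]}.\tag{5}$$

Orthogonality to column $n$ forces one extra coordinate to vanish. Suppose $u\in E(n)\cap F_k$ and $u_1=\dots=u_{m-1}=0$. Then
$$\tau^{a_m}u_m=-\sum_{m'>m}\tau^{a_{m'}}u_{m'}.$$
The right side is divisible by $\tau^{a_m+k+1}$, so $u_m$ is divisible by $\tau^{k+1}$. Thus
$$\pi_k(u)\in C_k^{[m]}.\tag{6}$$
For $m=M$ the right side is zero, which shows that $E(n)^{[M-1]}=0$.

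**Step 3: The potential drops.** Choose $k_*$ to maximise $T_k$, and write
$$T_*=T_{k_*},\qquad F=F_{k_*},\qquad F'=F_{k_*+1},\qquad A=E(n)\cap F.$$
For $1\le m\le M-1$, let $Z_m=F^{[m]}+A^{[m-1]}$. The two summands intersect in $A^{[m]}$, so
$$\dim Z_m=\dim F^{[m]}+\dim A^{[m-1]}-\dim A^{[m]}.$$
By (6), $\pi_{k_*}$ maps $Z_m$ into $C_{k_*}^{[m]}$. Its kernel on $Z_m$ lies in $F'^{[m-1]}$. This gives a second estimate at $k_*$:
$$\begin{aligned}\dim C_{k_*}^{[m]}\ \ge\ &\big(\dim F^{[m]}-\dim F'^{[m]}\big)+\big(\dim A^{[m-1]}-\dim A^{[m]}\big)\\&-\big(\dim F'^{[m-1]}-\dim F'^{[m]}\big).\end{aligned}$$
Use this estimate for $k=k_*$ and (5) for every other $k$, and sum over $k$ and $m$. All three differences telescope. Since $A^{[M-1]}=0$,
$$\sum_k\sum_{m=1}^{M-1}\dim C_k^{[m]}\ \ge\ \sum_{m=1}^{M-1}\dim E^{[m]}+\dim A-\dim F'.$$
Now $\dim A\ge\dim E(n)-(T-\dim F)$ and $\dim F-\dim F'=T_*$. Therefore
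$$\dim E(n)+\sum_k\Phi(C_k)\le\Phi(E)+T-T_*.\tag{7}$$

**Step 4: Entropy pays for the remainder.** Let $p=T_*/T$, and let $\mathsf H$ be the entropy of the distribution $(T_k/T)_k$. We claim that $\mathsf H\ge2(1-p)$.

If $p\ge\frac12$, then $\mathsf H$ is at least the binary entropy of $p$, which is at least $2(1-p)$ by concavity. If $p\le\frac12$, then $\mathsf H\ge\log(1/p)$. The function $\log(1/p)-2(1-p)$ is decreasing on $(0,\frac12]$ and vanishes at $\frac12$, so the claim holds in this case too. Equivalently,
$$T-T_*+\tfrac12\sum_kT_k\log T_k\le\tfrac12T\log T.\tag{8}$$

By (4) and the induction hypothesis for each $C_k$,
$$\sum_{j\le n}\dim E(j)\le\dim E(n)+\sum_k\Phi(C_k)+\tfrac12\sum_kT_k\log T_k.$$
Applying (7) and then (8) proves (3). ∎

**Notes.** Both terms in Theorem 3.2 are needed. One vector orthogonal to $M-1$ columns gives equality at $T=1$. For the logarithm, take $M=2$ and rescale the columns to $d_j=(1,t_j)$. Let $E=U^2$, where $U$ is the space of rational multilinear polynomials in $t_1,\dots,t_N$. Then $T=2^{N+1}$ and each intersection has dimension $T/4$, so the sum equals $\frac14T(\log T-1)$.

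### A.2 Proof of Theorem 3.1

**Counting sets of columns.** Let $E\subset\mathbb R^M$ have dimension at most $P$, and put $\mu=M-1+\frac12\log P$. For $R\subset[N]$, let $E(R)$ be the subspace of $E$ orthogonal to all $d_j$ with $j\in R$.

Apply Theorem 3.2 to $E(R)$. Each $j\in R$ contributes $\dim E(R)$ to the sum, so
$$\sum_{j\notin R}\dim E(R\cup\{j\})\le(\mu-|R|)\dim E(R).$$
With $\sigma_k=\sum_{|R|=k}\dim E(R)$, this gives $(k+1)\sigma_{k+1}\le(\mu-k)\sigma_k$. We have $\sigma_0\le P$, and $\mu-k>0$ for $k\le K-2$. Hence, with the generalised binomial coefficient,
$$\#\{R:|R|=K-1,\ E(R)\ne0\}\ \le\ P\binom{\mu}{K-1}.\tag{9}$$

**Read-out vectors.** Associate to each path $v_1<\dots<v_\ell$ into output $i$ its *path vector*
$$w_{v_\ell v_{\ell-1}}\cdots w_{v_2v_1}\,w_{v_1}\in\mathbb R^M.$$
Let $E_i$ be the $\mathbb Q$-span of these vectors, so $\dim E_i\le P$. On the set of inputs with a given gate pattern, $f_i(x)=u\cdot x+\beta$. Here $u$ is the sum of the path vectors whose gates are all open, so $u\in E_i$.

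Say that $i\in S$ is *isolated on $S$* if, for some constants $\alpha\ne0$ and $\beta$, we have $f_i(Ds)=\alpha s_i+\beta$ on a subset of $\mathbb R^S$ of positive measure. There are finitely many gate patterns, so one of them occurs on a positive-measure part of this subset. Affine functions that agree on a set of positive measure are identical. Thus some $u\in E_i$ satisfies
$$u\cdot d_i=\alpha\ne0,\qquad u\cdot d_j=0\quad(j\in S\setminus\{i\}).$$
By (9), each $i$ is isolated on at most $P\binom\mu{K-1}$ supports.

**The three events.** Suppose one of the events has positive probability given $S$. It then holds on a set of positive measure in $\mathbb R^S$. Shrink this set so that the gate pattern and the signs of $s$ and $f(Ds)$ are constant on it. We check that every $i\in S$ is isolated.

- *Zero cosine loss.* The outputs are affine functions $\ell_j(s)$, and $\ell_is_j=\ell_js_i$ holds as a polynomial identity. Take $j\in S\setminus\{i\}$, which exists since $K\ge2$. Then $s_i$ divides $\ell_i$, so $\ell_i=\alpha s_i$. Moreover $\alpha>0$, since $f(Ds)$ is a positive multiple of $s$.
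- *Recovery of $|s|$.* Here $f_i(Ds)=\pm s_i$, with a constant sign.
- *Optimality.* The columns of $D_S$ are independent. Stationarity at $z=f(Ds)$ gives $z_S=s_S-\frac\lambda2(D_S^\top D_S)^{-1}\operatorname{sign}(z_S)$, whose last term is constant.

Counting pairs $(i,S)$, the probability of the event is at most
$$\frac{NP\binom\mu{K-1}}{K\binom NK}=P\prod_{t=0}^{K-2}\frac{\mu-t}{N-1-t}.\tag{10}$$
If $\mu+1\ge N$, then (1) is trivial. Otherwise each factor in the product is at most $(\mu+1)/N$, which proves (1).

For (2), we may assume $P\le(N/M)^K$. Then $\frac12\log P\le K\log(N/K)\le M$, and (1) gives $\frac12\le P(2M/N)^{K-1}$. ∎

### A.3 Proof of Proposition 3.3

Let there be $n$ units, and suppose the error tends to zero along a sequence of encoders. For each $S\ni i$, choose a gate pattern with conditional probability at least $2^{-n}$. Pass to a subsequence along which all these patterns are fixed. On the pattern chosen for $S$, the error is an affine function
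$$\ell_S(s)=u_S\cdot Ds+\beta_S-s_i.$$

Its coefficients must tend to zero. Otherwise, normalise them to unit length along a subsequence on which their norm stays bounded below, and pass to a limit $\ell_*\ne0$. By Markov's inequality, $\Pr[|\ell_*|\le t\mid S]\ge2^{-n}$ for every $t>0$. This contradicts the existence of a density.

Thus the array $(u_S\cdot d_j)_{S\ni i,\,j\in S}$ converges to $(\mathbf 1_{j=i})$. The array is a fixed real-linear function of the path vectors, and the image of such a function is closed. Some collection of at most $P$ vectors therefore attains the limit.

Their $\mathbb Q$-span $E$ has $E(R)\ne0$ for every $(K-1)$-set $R$ avoiding $i$. By (9), $\binom{N-1}{K-1}\le P\binom\mu{K-1}$, so the quantity (10) is at least 1. But the hypothesis forces $\mu+1<N$, so (10) is at most the right side of (1), which is less than 1. ∎

## Appendix B: Constructing the encoders

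Write $[t]_+=\max(t,0)$. Any value can be carried through a layer as $[t]_+-[-t]_+$. We also use the switching identity, valid for $|v|\le\Gamma$:
$$[v-\Gamma h]_+-[-v-\Gamma h]_+=\begin{cases}v,&h=0,\\0,&h\ge1.\end{cases}\tag{11}$$

### B.1 Proof of Theorem 3.4

By rescaling, assume $\kappa a=1$. Put $G=D^\top D$. The admissible codes form a bounded set, so every quantity below is bounded and (11) applies with a suitable $\Gamma$.

**Step 1: Finding the support.** We use the standard method of soft thresholding with decreasing thresholds (cf. Chen et al., 2018). Put $\rho_t=(2\delta)^t\sqrt K$ and $\theta_t=\delta\rho_t/\sqrt K$. Starting from $z^0=0$, set
$$z^{t+1}=\eta_{\theta_t}\big(z^t+D^\top(x-Dz^t)\big),\qquad\eta_\theta(v)=[v-\theta]_+-[-v-\theta]_+.$$
We claim that $\|z^t-s\|_2\le\rho_t$ and that $z^t$ has at most $K$ non-zero entries outside $S$. Both statements hold at $t=0$.

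Assume they hold at $t$. The argument of $\eta_{\theta_t}$ is $s+w$, where $w=(I-G)(z^t-s)$. Restricted isometry gives $\|w_{S\cup R}\|_2\le\delta\rho_t$ whenever $|R|\le K$. Hence the set $R=\{j\notin S:|w_j|>\theta_t\}$ has fewer than $K$ elements. It is the support of $z^{t+1}$ outside $S$, and
$$\|z^{t+1}-s\|_2\le\|w_{S\cup R}\|_2+\theta_t\sqrt K\le2\delta\rho_t.$$
This proves the claim.

After $J$ layers, $\|z^J-s\|_\infty\le a/3$. One more layer computes the exact support bits
$$b_j=\phi(z^J_j)+\phi(-z^J_j)=\mathbf 1_{j\in S},\qquad\phi(v)=\tfrac3a\big([v-\tfrac a3]_+-[v-\tfrac{2a}3]_+\big).$$
These $J+1$ layers have width $O(N)$, including the units that carry $x$.

**Step 2: Cancelling the interference.** Let
$$\Lambda=\operatorname{diag}(b),\qquad H=\Lambda(I-G),\qquad y=\Lambda D^\top x.$$
Then $(I-H)s=y$. The rows of $I-H$ outside $S$ are those of the identity, so
$$\psi_S:=\det(I-H)=\det(D_S^\top D_S)\in[2^{-K},2^K].$$
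It follows that $\operatorname{adj}(I-H)\,y=\psi_Ss$.

Since $\operatorname{rank}H\le K$, every minor of $I-tH$ has degree at most $K$ in $t$. Write
$$\operatorname{adj}(I-tH)=\sum_{k=0}^KB_kt^k,\qquad\det(I-tH)=\sum_{k=0}^Kq_kt^k.$$
Jacobi's formula and the identity $(I-tH)\operatorname{adj}(I-tH)=\det(I-tH)I$ give the classical Faddeev–LeVerrier recursion:
$$B_0=I,\quad q_0=1,\qquad q_k=-\tfrac1k\operatorname{tr}(HB_{k-1}),\quad B_k=HB_{k-1}+q_kI.$$
The recursion is linear in $B_{k-1}$. As in branching programs for the determinant (Mahajan and Vinay, 1997), it never multiplies two computed real numbers.

Set $y_0=1$. At stage $k$, keep the state
$$Y_k^{(j)}=y_jB_k\ \ (0\le j\le N),\qquad o_k=\sum_{l\le k}B_ly,\qquad p_k=\sum_{l\le k}q_l,$$
which has $O(N^3)$ entries. With $e_j$ the standard basis vectors, the updates are
$$Y_k^{(j)}=HY_{k-1}^{(j)}-\tfrac1k\operatorname{tr}\big(HY_{k-1}^{(j)}\big)I,$$
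$$o_k=o_{k-1}+\sum_{j=1}^NY_k^{(j)}e_j,\qquad p_k=p_{k-1}-\tfrac1k\operatorname{tr}\big(HY_{k-1}^{(0)}\big).$$
Each update is linear in the previous state, with coefficients affine in $b$. So is the map from $(1,x)$ to stage 0. These $K+1$ maps produce $o_K=\psi_Ss$ and $p_K=\psi_S$.

**Step 3: Trading depth for width.** Since $b_j^2=b_j$, a composition of at most $r$ of these maps has the form
$$v\longmapsto\sum_{R\subset[N],\,|R|\le r}A_R\Big(\prod_{j\in R}b_j\Big)v,$$
with fixed matrices $A_R$. One hidden layer computes every product $(\prod_{j\in R}b_j)v$, using (11) with $h=\sum_{j\in R}(1-b_j)$. It also carries $b$. The matrices $A_R$ are absorbed into the next affine map. All $K+1$ maps therefore take $\lceil(K+1)/r\rceil$ layers of width $O(N^{r+3})$.

**Step 4: Adjusting the gain.** Let $\ell$ be the integer with
$$(1+1/N)^\ell\le\psi_S<(1+1/N)^{\ell+1}.$$
There are $O(KN)$ candidates for $\ell$. As $\psi_S$ takes finitely many values, each comparison of $\psi_S$ with a constant is computed exactly by a steep ramp of two ReLUs. One layer thus gives the one-hot encoding of $\ell$.

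A second layer multiplies these bits by $\psi_Ss$ using (11), and the output layer applies the matching factor $(1+1/N)^{-\ell}$. The result is $c_Ss$ with $1\le c_S<1+1/N$. These two hidden layers have width $O(KN^2)$. ∎

### B.2 Proof of Proposition 3.5

Fix $i$. A *block* is a set of $M-K$ indices containing $i$. A uniformly random block contains a given $K$-set $S\ni i$ with probability at least
$$q=\left(\frac{M-2K+1}{N}\right)^{K-1}.$$
By a union bound, some $n=\lceil q^{-1}K\ln N\rceil$ blocks $B_1,\dots,B_n$ cover all such sets.

Any $M$ columns of $D$ are independent. For each block $B$, choose $u_B$ with $u_B\cdot d_j=\mathbf 1_{j=i}$ for $j\in B$. Choose also $Q_B\in\mathbb R^{K\times M}$ whose kernel is the span of the columns in $B$. Then $Q_B$ maps any $K$ columns outside $B$ to independent vectors.

There are finitely many supports, so for some constants $c_1,c_2>0$, every $K$-sparse $s$ satisfies
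$$\|Q_BDs\|_1\ge c_1\|s_{B^c}\|_1,\qquad|u_B\cdot Ds-s_i|\le c_2\|s_{B^c}\|_1.$$
Put $h_B(x)=u_B\cdot x-(c_2/c_1)\|Q_Bx\|_1$. Then $h_B(Ds)\le s_i$, with equality when $B$ contains the support. If $s_i>0$, some chosen block does contain it. Hence
$$[s_i]_+=\max\{0,h_{B_1}(Ds),\dots,h_{B_n}(Ds)\}.$$

Each $h_B$ uses $2K+1$ paths. Compute the maximum by
$$m_0=0,\qquad m_t=h_{B_t}+[m_{t-1}-h_{B_t}]_+.$$
Because $m_{t-1}$ occurs only once, each step adds $2(2K+1)$ paths. Applying the same network to $-x$ gives $[-s_i]_+$. The difference is $s_i$, computed with at most $4(2K+1)n$ paths. ∎

## Appendix C: Proof of the depth–width law

**Lower bound.** The dictionary is almost surely generic. For every $L\ge1$, (2) and the assumption $N\ge M^{1+\varepsilon}$ give
$$W_L^{\,L}\ge\tfrac12(N/2M)^{K-1}=N^{\Omega(K)}.$$
This also shows that polynomial width forces $L=\Omega(K)$.

**Upper bound.** We use the standard Gaussian estimate (Foucart and Rauhut, 2013, Theorem 9.2). The restricted isometry constant of order $k$ is at most $\delta$ with probability at least $1-\xi$, provided
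$$M\ge C_0\delta^{-2}\big(k\ln(eN/k)+\ln(2/\xi)\big)$$
for an absolute constant $C_0$. Take $k=3K$ and $\xi=1/N$. For $C$ large enough, we may use $\delta=\frac14$. Under the stronger hypothesis on $M$, we may use $\delta=\frac14K^{-\varepsilon/2}$.

A standard normal $g$ satisfies $\Pr[|g|<t]\le t$ and $\Pr[|g|>t]\le t^{-2}$. With probability at least $0.99$, all $K$ magnitudes therefore lie in $[1/(200K),\sqrt{200K}]$. Call these codes admissible, and apply Theorem 3.4 with $\kappa=(200K)^{3/2}$. Then $J=O(\log K)$, and $J=O_\varepsilon(1)$ under the stronger hypothesis.

For $2(J+3)\le L\le K$, choose
$$r=\left\lceil\frac{K+1}{L-J-3}\right\rceil\le\frac{4K}L.$$
The resulting encoder has at most $L$ hidden layers and width $N^{O(K/L)}$. Choosing $r=1$ instead gives $O(K)$ layers of width $O(N^4)$.

It remains to treat $2\le L<2(J+3)$ under the stronger hypothesis. Here $L=O_\varepsilon(1)$, so it suffices to give two hidden layers of width $N^{O(K)}$.

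For each $K$-set $R$, let $\Pi_R$ project onto the orthogonal complement of the span of $D_R$. On admissible codes, $\|\Pi_Rx\|_1$ vanishes if $R=S$. If $R\ne S$, it is bounded below by a positive constant, by compactness and the independence of any $2K$ columns.

The first layer computes all these norms and carries $x$. The second applies (11) to each coordinate of $(D_R^\top D_R)^{-1}D_R^\top x$, with $h$ a large multiple of $\|\Pi_Rx\|_1$. Placing the results in the coordinates $R$ and summing over $R$ gives $s$. The width is $O(MN^K)$. ∎
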